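# The Energy Distance Has No Spurious Local Minima in Two and Three Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of fitting a distribution by moving particles so as to decrease their energy distance to it, that is, the maximum mean discrepancy with kernel $-|x-z|$. On the line this objective is convex along displacements. In higher dimensions it is not, and whether it has non-global local minima has been open. We show that it has none in dimensions two and three, for every target with bounded support. For $N$ particles, any configuration that no single move of length at most $\delta$ improves has objective $O_\delta(1/N)$, uniformly over the target. If the target has a bounded density, every second-order stationary point has objective $O(N^{-c})$ for an absolute $c>0$. For piecewise polynomial densities, plain gradient flow therefore reaches this accuracy from almost every initialization. For a standard Gaussian target, we also prove an explicit convergence rate in every dimension. The proofs average the curvature at a particle over a random direction, and apply a maximum principle to the result.

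## 1 Introduction

Many methods in machine learning represent a distribution by particles and move them downhill on a kernel discrepancy. A common choice is the energy distance [24], which has no bandwidth to tune and whose forces do not decay with distance. It is used in generative modeling [12], in compressing a distribution into representative points [16], and in image halftoning [25]. Given a target $\nu$ on $\mathbb R^d$, one minimizes

$$F(\mu)=\mathcal E(\mu-\nu),\qquad \mathcal E(\sigma)=-\frac12\iint|x-z|\,d\sigma(x)\,d\sigma(z). \tag{1}$$

This objective is non-negative and vanishes only at $\mu=\nu$. In practice $\mu$ is the empirical measure $\mu_Y$ of a configuration $Y=(y_1,\dots,y_N)$, and one runs a local method on $F_N(Y)=F(\mu_Y)$.

These methods work well empirically. However, for $d\ge2$ the objective is non-convex in the particles, and it has stationary points far from the target, such as a ring of particles fitted to a disc. The guarantees in [16] show that *global* minimizers approach $\nu$, and that the algorithms approach *stationary* points. Boufadène and Vialard [3] ruled out non-global minima for the Coulomb kernel, but obtained only partial results for the energy distance. The following question thus remained:

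> *Can a distribution be far from the target, and yet admit no improvement by short moves of its particles?*

We answer it in the plane and in three-dimensional space. We prove the following:

- For every target with bounded support, the only local minimum of $F$ is the target (Thm. 1). Neither measure needs a density.
- If no single particle can improve $F_N$ by a move of length at most $\delta$, then $F_N\le C_\delta/N$ (Thm. 2). This is the order achieved by independent sampling, and it holds uniformly over targets, including point clouds.
- Under a mild regularity condition on the target, every stationary point with $F_N>CN^{-c}$ is a strict saddle (Thm. 3). This yields a guarantee for gradient flow from almost every initialization, with no added noise (Thm. 4).
- For the standard Gaussian target in any dimension $d\ge2$, gradient flow from a random initialization has expected objective $O(1/t)+2dN^{-1+1/d}$ at time $t$ (Thm. 5).

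To our knowledge, Thms. 1–4 are the first such guarantees for general targets in any dimension above one. They make no claim for $d\ge4$, or about the long-time limit of the mean-field equation. The constant $C_\delta$ is not explicit, and the exponent $c$ is not optimized.

Sec. 2 fixes notation. Sec. 3 treats local minima for arbitrary targets, and Sec. 4 treats stationary points and gradient flow. All proofs are in the appendices.

### 1.1 Related Work

**Kernel gradient flows.** Arbel et al. [1] introduced gradient flows of the maximum mean discrepancy, with convergence guarantees that are conditional on the trajectory. On the line, the energy distance is convex in the quantile function and its flow is well understood [8]. For the Coulomb kernel, [3] proves global convergence on closed manifolds and excludes local minima by diffusing part of the mass. For the energy distance, their results do not exclude critical points with singular parts on sets of empty interior. Chizat et al. [5] study $H^{-s}$ discrepancies on the torus. They prove global convergence for $s=1$, and convergence from near the target for $s>1$. The energy distance corresponds to $s=(d+1)/2$, so our cases are $s=3/2$ and $s=2$.

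**Splitting and trace arguments.** Splitting a unit in two is a classical way to find descent directions in neural networks [11, 15]. Safran, Yehudai and Shamir [21] average the relevant Hessian block over a uniformly random direction. For an orthonormal ReLU teacher, and under a norm condition, they show that the average is negative at some neuron. We use the same test for particles. Laplacian arguments also appear in the electrostatic analysis of networks in [18]. The fact that a local minimizer of an interaction energy sits at local minima of its potential is used in [2, 4]. Combining this sign condition with a maximum principle goes back to work on the biharmonic obstacle problem [10].

**Sliced Wasserstein distances.** Splitting perturbations were used for the sliced Wasserstein loss in [26], and [27] proves non-concentration properties of its local minima. That loss does have spurious local minimizers in the sense used here [28]. Cozzi and Santambrogio [7] proved convergence of its flow to a Gaussian target by an entropy argument. Thm. 5 carries this idea over to the energy distance, using the $N$-particle relative entropy as in [13] and a kernel truncation in the spirit of [23].

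## 2 Preliminaries

**Terminology and Notation.** We identify $\mathbb R^2$ with a coordinate plane of $\mathbb R^3$, and write $B_r$ for the closed ball of radius $r$ about the origin of $\mathbb R^3$. We set $\bar y=y/|y|$, with $0/|0|=0$. All measures have a finite first moment. The letters $C,c$ denote positive absolute constants that may change between occurrences. Subscripts indicate dependence on parameters.

**Setting.** Except in Subsection 4.2, we assume that $d\in\{2,3\}$ and that $\nu$ is supported in the unit ball. Since $F$ scales linearly under dilations, this covers all targets with bounded support.

**Basic Properties of the Objective Function.** Let $\rho=\mu-\nu$ and $U^\sigma(x)=\int|x-z|^{-1}d\sigma(z)$. Define

$$\varphi(x)=-\int|x-z|\,d\rho(z),\qquad V(x)=-\int\frac{x-z}{|x-z|}\,d\rho(z),\qquad u=U^\nu-U^\mu .$$

The one-sided derivative of $\varphi$ at $y$ in a unit direction $v$ is $v\cdot V(y)-\rho(\{y\})$. For every signed measure $\sigma$ of total mass zero,

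$$F(\mu+\sigma)=F(\mu)+\int\varphi\,d\sigma+\mathcal E(\sigma),\qquad 2F(\mu)=\int\varphi\,d\rho. \tag{2}$$

We regard $\varphi$ and $u$ as functions on $\mathbb R^3$, also when $d=2$. In the sense of distributions,

$$\Delta\varphi=2u,\qquad \Delta u=4\pi\rho. \tag{3}$$

Plancherel's theorem gives $\int_{\mathbb R^3}(|z-x|^{-1}-|z-y|^{-1})^2dz=4\pi|x-y|$. Polarizing and integrating, we get

$$\int u^2=4\pi F(\mu),\qquad \varphi(x)-\varphi(y)=\frac1{2\pi}\int u(z)\Big(\frac1{|z-y|}-\frac1{|z-x|}\Big)dz. \tag{4}$$

The function $\varphi$ is $2$-Lipschitz. By Eq. (4) and Cauchy–Schwarz, it also satisfies

$$|\varphi(x)-\varphi(y)|\le2\sqrt{F(\mu)\,|x-y|}. \tag{5}$$

For a configuration of distinct particles, let $\mu_i=\mu_Y-\frac1N\delta_{y_i}$ and $\varphi_i=\varphi+\frac1N|\cdot-y_i|$. In any dimension $d\ge2$, and for the regular targets of Sec. 4,

$$N\nabla_iF_N=\nabla\varphi_i(y_i)=V(y_i),\qquad N\operatorname{tr}\nabla^2_{ii}F_N=(d-1)\big(U^\nu-U^{\mu_i}\big)(y_i). \tag{6}$$

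The trace is $d$ times the expected curvature when particle $i$ moves in a uniformly random direction.

## 3 Local Minima for Arbitrary Targets

In this section the target is any probability measure on the unit ball.

### 3.1 Infinitely Many Particles

The topology matters here. In the $W_2$ distance, sending a tiny mass far away counts as a small step, and the convexity of $F$ in $\mu$ trivially excludes local minima. A particle method cannot take such steps. Following [2], we use $W_\infty$, the smallest possible maximal displacement in a coupling.

**Definition 1.** A probability measure $\mu$ on $\mathbb R^d$ is a **local minimum** if, for some $\delta>0$, we have $F(\mu')\ge F(\mu)$ whenever $W_\infty(\mu,\mu')\le\delta$.

**Theorem 1.** *Let $d\in\{2,3\}$. The only local minimum of $F$ is $\mu=\nu$.*

The theorem follows from an inequality between the objective and the gain available from short moves. For $y\in\mathbb R^d$, let

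$$g_\delta(y)=\varphi(y)-\min_{x\in\mathbb R^d,\ |x-y|\le\delta}\varphi(x),\qquad \Gamma_\delta(\mu)=\int g_\delta\,d\mu.$$

Call $\mu$ **balanced** if $\bar y\cdot V(y)\le\frac12\mu(\{y\})$ for $\mu$-almost every $y$ with $|y|\ge8$. This is a weak stationarity condition on distant particles. It holds vacuously if there are none.

**Proposition 1.** *For every $\delta\in(0,\frac12]$ there is a constant $C_\delta$, independent of $\nu$, such that every balanced $\mu$ satisfies $F(\mu)\le C_\delta\,\Gamma_\delta(\mu)$.*

The proof is in Appendix B. Its first step is that mass located where $u<0$ can lower the objective by splitting in random directions. Thus $u\ge0$ on the support of a local minimum. Since $|x|^{-1}$ is the Newtonian kernel of $\mathbb R^3$, the maximum principle extends this inequality to all of space. This is where we need $d\le3$.

The two measures have equal mass, so $u$ then vanishes far away. In the plane, this already forces $\mu=\nu$. In three dimensions, $\mu$ could still be a shell enclosing the target. But $\nabla\varphi$ has flux $2\int u>0$ through such a shell, so the shell cannot consist of local minima of $\varphi$.

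### 3.2 Finitely Many Particles

**Definition 2.** A configuration is **$\delta$-stable** if $F_N$ cannot be decreased by moving one particle a distance of at most $\delta$.

**Theorem 2.** *Let $d\in\{2,3\}$ and $\delta\in(0,\frac12]$. For every target and every $N$, each $\delta$-stable configuration satisfies $F_N(Y)\le C_\delta/N$.*

For arbitrary targets, the radius $\delta$ cannot be dispensed with.

**Example 1.** Let $\nu_0$ be uniform on a disc in $\mathbb R^2$. Let $Y$ be the concentric regular $N$-gon whose radius minimizes the objective for $\nu_0$. This radius is positive and bounded in $N$, and $Y$ is stationary by symmetry. Its objective is bounded away from zero, since $\nu_0$ is not a limit of measures on circles.

Now take $\nu=(\nu_0+\mu_Y)/2$. Up to an additive constant, the new objective is the average of the objectives for $\nu_0$ and for $\mu_Y$. Near $Y$, the latter equals $N^{-2}\sum_i|y_i'-y_i|+O(|Y'-Y|^2)$. Hence $Y$ is a strict local minimum whose value does not tend to zero with $N$.

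The particles in this example are held in place by atoms of the target. We next show that for regular targets, infinitesimal stability is enough.

## 4 Stationary Points and Gradient Flow

We now consider the particle gradient flow

$$\dot y_i=-N\nabla_iF_N(Y),\qquad i=1,\dots,N. \tag{7}$$

The results of this section are proved in Appendix C.

### 4.1 Poor Stationary Points are Strict Saddles

Call $\nu$ **$K$-regular** if every ball of radius $r$ has mass at most $Kr^2$. Examples are bounded densities in $\mathbb R^2$ or $\mathbb R^3$, and bounded densities on smooth compact surfaces. For such targets, $F_N$ is twice continuously differentiable wherever the particles are distinct.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $d\in\{2,3\}$, let $\nu$ be $K$-regular, and let $Y$ consist of distinct particles such that, for all $i$,*

$$|N\nabla_iF_N(Y)|\le\frac1{2N},\qquad N\operatorname{tr}\nabla_{ii}^2F_N(Y)\ge-\frac1N.$$

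*Then $F_N(Y)\le C_KN^{-c}$.*

Thus, at any stationary point with a larger value, a single particle has a direction of negative curvature. The difficulty in the proof is that Eq. (6) omits each particle's own potential and constrains only $N$ points, so the maximum principle does not apply directly. We show instead that $u$ is almost non-negative on most of a sphere around each particle, for logarithmically many radii. A Brownian path is unlikely to cross all of these spheres without meeting such a point.

**Theorem 4.** *Let $d\in\{2,3\}$, and let $\nu$ have a bounded semialgebraic density. For Lebesgue-almost every initialization, the flow (7) converges, and*

$$\lim_{t\to\infty}F_N(Y(t))\le C_\nu N^{-c}.$$

*For a general $K$-regular target, the same bound holds for almost every initialization whose trajectory converges.*

The first statement covers densities that are polynomial on each of finitely many polyhedral cells, and in particular all pixel and voxel images. The density may vanish, its support may be disconnected, and the particles may start anywhere.

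### 4.2 A Gaussian Target in Any Dimension

For the standard Gaussian, integration by parts can replace the maximum principle.

**Theorem 5.** *Let $d\ge2$ and $\nu=\mathcal N(0,I_d)$. Every stationary configuration of distinct particles with positive semidefinite Hessian satisfies $F_N\le2dN^{-1+1/d}$. If the particles are initialized independently from $\mu_0$, the flow (7) satisfies, for all $t>0$,*

$$\mathbb E\,F_N(Y(t))\le\frac{\mathrm{KL}(\mu_0\,\|\,\nu)}{t}+2dN^{-1+1/d}.$$

# Appendices

## A Auxiliary Lemmas

We write $\kappa=\sqrt{F(\mu)}$ and assume $\kappa>0$, since otherwise there is nothing to prove. Let

$$M(L)=\int_{B_L}|u|,\qquad P(L)=\int_{B_L}(-u)_+,\qquad m(r)=\mu(\{|z|>r\}).$$

We have $M(L)\le4\pi L^2$ by the definition of $u$, and $M(L)\le C\kappa L^{3/2}$ by Eq. (4).

By Newton's theorem, the mean of $u$ over $\partial B_s$ is $\int(1/s-1/|z|)_+\,d\rho(z)\le m(s)/s$. Therefore

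$$\int_{B_L\setminus B_r}|u|\le4\pi\int_r^Ls\,m(s)\,ds+2P(L). \tag{8}$$

Fix a smooth $\chi:\mathbb R^3\to[0,1]$ that equals $1$ on $B_1$ and is supported in $B_2$. Put $\chi_L(x)=\chi(x/L)$.

The first lemma is the form of the maximum principle that we use.

**Lemma 1.** *Suppose that $U^\nu$ is bounded and continuous, that $U^\mu$ is continuous with values in $[0,\infty]$, and that both vanish at infinity. Let $X$ be a Brownian motion in $\mathbb R^3$ with $X_0\sim\mu$. For $t,r>0$, let*

$$\tau=\inf\{s>0:u(X_s)\ge-t\},\qquad \sigma_r=\inf\{s:|X_s-X_0|=r\}.$$

*Then*

$$P(L)\le CtL^3+2\pi\,\mathbb E[\tau\wedge\sigma_r]+2\pi L^2\Pr(\tau>\sigma_r).$$

*Proof.* The set $\Omega=\{u<-t\}$ is bounded and open, and $u=-t$ on its boundary. Let $G(z,\cdot)$ be the occupation density before time $\tau$ of Brownian motion started at $z$. It is symmetric and satisfies Hunt's formula [19],

$$|x-z|^{-1}=2\pi G(x,z)+\mathbb E_x|X_\tau-z|^{-1}.$$

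Integrating against $\rho$ gives $-u(x)\le2\pi\int G(x,z)\,d\mu(z)+t$ for $x\in\Omega$. Hence $\int_{B_L}(-u-t)_+$ is at most $2\pi$ times the expected time that $X$ spends in $B_L$ before $\tau$.

Split this time at $\sigma_r$. From any starting point, the expected total time spent in $B_L$ is at most $L^2$. The strong Markov property now gives the claim. ∎

The next three lemmas concern balanced measures. For $|y|\ge8$, define

$$H_y(z)=1-\bar y\cdot\frac{y-z}{|y-z|}\quad(z\ne y),\qquad H_y(y)=\tfrac12.$$

Then $H_y\ge0$, and $\mu$ is balanced exactly when $\int H_y\,d\rho\le0$ for $\mu$-almost every such $y$.

If $\alpha$ is the angle between $y$ and $y-z$, then

$$H_y=1-\cos\alpha,\qquad |\nabla H_y|=\frac{\sin\alpha}{|y-z|},\qquad \Delta H_y=\frac{2\cos\alpha}{|y-z|^2}.$$

Let $L\ge1$ and $|y|\ge8L$. On $B_{2L}$ we have $\sin\alpha\le CL/|y|$ and $\cos\alpha\ge\frac12$. Thus $|\Delta(\chi_LH_y)|\le C|y|^{-2}$ everywhere, and $\Delta(\chi_LH_y)\ge c|y|^{-2}$ on $B_L$. By Eq. (3),

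$$|y|^2\int\chi_LH_y\,d\rho\ \ge\ cM(L)-C\big(M(2L)-M(L)\big)-CP(L). \tag{9}$$

**Lemma 2.** *If $\mu$ is balanced, then $m(r)\le C\kappa/r^2$ for all $r\ge8$.*

*Proof.* Apply Eq. (9) with $L=1$, and note that $1-\chi_1$ vanishes on the support of $\nu$. For $\mu$-almost every $y$ with $|y|>r$, we obtain

$$\int_{|z|>r}H_y\,d\mu\le-\int\chi_1H_y\,d\rho\le C\kappa/r^2. \tag{10}$$

We claim that $H_y(z)\ge\frac14$ whenever $a:=\bar y\cdot z\ge0$ and $|z|\ge|y|$. This is clear if $a\ge|y|$. Otherwise, the component of $z$ orthogonal to $y$ has squared length at least $|y|^2-a^2\ge(|y|-a)^2$, so $\cos\alpha\le1/\sqrt2$.

The pairs $(y,z)$ that lie in a common orthant and satisfy $|z|\ge|y|>r$ have $\mu\otimes\mu$-measure at least $m(r)^2/16$. Integrating Eq. (10) over $|y|>r$ thus gives $m(r)^2/64\le C\kappa\,m(r)/r^2$. ∎

**Lemma 3.** *There is an absolute constant $L_*\ge8$ with the following property. If $\mu$ is balanced, $r\in(0,\frac12]$ and $\Gamma_r(\mu)\le F(\mu)/2$, then $M(L_*)\ge cr^{3/2}\kappa$.*

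*Proof.* On $\mathbb R^d$, convolve $x\mapsto\min_{|x'-x|\le r/2}\varphi(x')$ with a standard mollifier of radius $r/2$, and call the result $\psi$. Then $0\le\varphi-\psi\le g_r$ on $\mathbb R^d$. By Eq. (5),

$$|\nabla\psi|\le C\kappa r^{-1/2},\qquad |\nabla^2\psi|\le C\kappa r^{-3/2}.$$

If $d=2$, extend $\psi$ to be independent of the third coordinate. For $L\ge8$, Eq. (2) gives

$$2F=\int\chi_L(\varphi-\psi)\,d\rho+\int\chi_L(\psi-\varphi(0))\,d\rho+\int(1-\chi_L)(\varphi-\varphi(0))\,d\mu.$$

The first term is at most $\Gamma_r\le F/2$. By Eq. (5) and Lemma 2, the third is at most $C\kappa^2L^{-3/2}$. Fix an absolute $L$ for which this is at most $F$, and set $L_*=2L$. By Eq. (3), the second term is at most $C\kappa r^{-3/2}M(L_*)$. Rearranging proves the lemma. ∎

**Lemma 4.** *There is an absolute constant $b$, with $2^b\ge L_*$, such that the following holds for every $\theta\in(0,\frac12]$. If $\mu$ is balanced, $M(L_*)\ge\theta\kappa$ and $P(\theta^{-b})\le\theta^b\kappa$, then $\mu$ is supported in $B_{\theta^{-b}}$.*

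*Proof.* By Eq. (8) and Lemma 2, we have $M(L)\le C\kappa\log L$ for $8\le L\le\theta^{-b}$.

Let $c_1=c/(2C)$, with $c,C$ as in Eq. (9). Let $J=\lceil C_1\log(1/\theta)\rceil$ for a large absolute $C_1$, and choose $b$ so that $8\cdot2^JL_*\le\theta^{-b}$. Suppose that $M(2L)>(1+c_1)M(L)$ for every $L=2^jL_*$ with $0\le j<J$. Then $\theta(1+c_1)^J\le C(J+1)$, which is false when $C_1$ is large.

So some such $L$ has $M(2L)\le(1+c_1)M(L)$. For every $y$ with $|y|\ge8L$, Eq. (9) gives

$$\int H_y\,d\rho\ \ge\int\chi_LH_y\,d\rho\ \ge\ |y|^{-2}\big(c\theta/2-C\theta^b\big)\kappa.$$

This is positive if $b$ is large enough. Since $\mu$ is balanced, it gives no mass to these points. ∎

## B Proofs from Sec. 3

When $d=2$, the Brownian motion of Lemma 1 leaves the plane, while the particles cannot. The next lemma shows that leaving the plane gains little.

**Lemma 5.** *Let $d=2$ and $y\in\mathbb R^2$. If $(x,h)\in\mathbb R^2\times\mathbb R$ is within distance $\delta/2$ of $y$, then*

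$$\varphi(y)-\varphi(x,h)\le g_\delta(y)+C\kappa\delta^{-5/2}|h|^3.$$

*Proof.* We may assume $h>0$. Write $R=(|x|^2+h^2)^{1/2}$. The Poisson kernel $p_h=h/(2\pi R^3)$ satisfies $p_h*|\cdot|^{-1}=1/R$ on $\mathbb R^2$. Applying $1-h\partial_h$, we find that the probability density $q_h=3h^3/(2\pi R^5)$ satisfies

$$q_h*|\cdot|^{-1}=\frac1R+\frac{h^2}{R^3}=\Delta_xR.$$

In the plane, $\Delta|x|=|x|^{-1}$. Hence $q_h*|\cdot|-R$ is harmonic in $x$. It is also bounded, so it is constant. Since $\rho$ has total mass zero,

$$\varphi(y)-\varphi(x,h)=\int_{\mathbb R^2}q_h(x-x')\big(\varphi(y)-\varphi(x')\big)\,dx'.$$

The region $|x'-y|\le\delta$ contributes at most $g_\delta(y)$. By Eq. (5), the rest contributes at most $C\kappa h^3\int_\delta^\infty s^{-7/2}ds$. ∎

**Lemma 6.** *For all $\eta>0$ and $L\ge1$,*

$$\frac{P(L)}\kappa\le C\eta L^3+C_{\delta,\eta}L^2\,\frac{\Gamma_\delta(\mu)}{F(\mu)}.$$

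*Proof.* Convolve both measures with the same mollifier on $\mathbb R^d$. Then Lemma 1 applies, $\varphi\in C^2(\mathbb R^3)$, and Eq. (5) still holds with the original $\kappa$. As the mollifier shrinks, $u$ converges in $L^2$ and the Lipschitz function $\varphi$ converges uniformly. So $P(L)$ and $\Gamma_\delta$ converge, and it suffices to treat the mollified measures.

Take $t=\eta\kappa$, $r\le\delta/2$ and $T=\tau\wedge\sigma_r$. By Itô's formula and Eq. (3),

$$t\,\mathbb ET\le-\mathbb E\int_0^Tu(X_s)\,ds=\mathbb E\big[\varphi(X_0)-\varphi(X_T)\big].$$

For $d=3$, the right side is at most $\Gamma_\delta$. For $d=2$, the third coordinate $h$ of $X_T$ satisfies $\mathbb E|h|^3\le r\,\mathbb Eh^2=r\,\mathbb ET$. By Lemma 5, the right side is then at most $\Gamma_\delta+C\kappa\delta^{-5/2}r\,\mathbb ET$.

Choosing $r=\min\{\delta/2,c\eta\delta^{5/2}\}$ gives $\mathbb ET\le2\Gamma_\delta/t$ in both cases. Finally,

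$$r^2\Pr(\tau>\sigma_r)\le\mathbb E|X_T-X_0|^2=3\,\mathbb ET,$$

and the claim follows from Lemma 1. ∎

### B.1 Proof of Proposition 1

Suppose the proposition fails. Then there are targets $\nu_n$ and balanced measures $\mu_n$ with $\kappa_n>0$ and $\Gamma_\delta(\mu_n)/\kappa_n^2\to0$.

**Passing to a limit.** By Lemma 3, $M_n(L_*)\ge\theta\kappa_n$ for large $n$, where $\theta=c\delta^{3/2}\le\frac12$. By Lemma 6, $P_n(L)/\kappa_n\to0$ for each fixed $L$. By Lemma 4, $\mu_n$ is eventually supported in $B_\Lambda$, where $\Lambda=\theta^{-b}$.

Using Eqs. (4) and (5), pass to a subsequence along which $u_n/\kappa_n$ converges weakly in $L^2$ and $(\varphi_n-\varphi_n(0))/\kappa_n$ converges locally uniformly. For the rest of this proof, $u$ and $\varphi$ denote the limits. They satisfy

$$u\ge0,\qquad \int u\ge\theta,\qquad \Delta\varphi=2u.$$

In particular, $\varphi\in H^2_{\rm loc}$. The spherical means of $u_n$ vanish at radii greater than $\Lambda$. As $u\ge0$, it follows that $u=0$ outside $B_\Lambda$.

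**The case $d=2$.** By Eq. (3), $u$ is harmonic outside a planar disc. The complement of this disc in $\mathbb R^3$ is connected, and $u$ vanishes on an open part of it. So $u=0$ almost everywhere, a contradiction.

**The case $d=3$.** Let $g$ be the gain function $g_\delta$ of the limit $\varphi$. It is the locally uniform limit of $g_{\delta,n}/\kappa_n$. Consider the compact set $Z=\{y\in B_\Lambda:g(y)=0\}$.

Let $\zeta\ge0$ be a test function supported off $Z$. On $B_\Lambda\cap\operatorname{supp}\zeta$ we have $g_{\delta,n}\ge c_\zeta\kappa_n$ for large $n$. Therefore

$$\frac1{4\pi\kappa_n}\int u_n\,\Delta\zeta\le\frac1{\kappa_n}\int\zeta\,d\mu_n\le C_\zeta\frac{\Gamma_\delta(\mu_n)}{\kappa_n^2}\to0.$$

So $u$ is superharmonic off $Z$. Let $\Omega$ be the unbounded component of $\mathbb R^3\setminus Z$. By the strong minimum principle, $u=0$ in $\Omega$. Hence $\varphi$ is harmonic there.

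Two points of $Z$ within distance $\delta$ have the same value of $\varphi$. Thus $Z$ is a finite union of compact sets $Z_\lambda=Z\cap\{\varphi=\lambda\}$, at mutual distances greater than $\delta$. Choose a smooth $\zeta_\lambda\ge0$ that equals $1$ near $Z_\lambda$ and is supported within distance $\delta/3$ of it. On this support, $\varphi\ge\lambda$.

Let $T_\varepsilon$ equal $1$ on $(-\infty,\varepsilon]$, equal $0$ on $[2\varepsilon,\infty)$, and be linear in between. Testing $\Delta\varphi=2u$ against $\zeta_\lambda T_\varepsilon(\varphi-\lambda)$ gives

$$\frac1\varepsilon\int_{\{\varepsilon<\varphi-\lambda<2\varepsilon\}}\zeta_\lambda|\nabla\varphi|^2=\int T_\varepsilon(\varphi-\lambda)\big(2u\zeta_\lambda+\nabla\zeta_\lambda\cdot\nabla\varphi\big)\xrightarrow[\varepsilon\to0]{}0. \tag{11}$$

The limit follows by dominated convergence, because the first and second derivatives of an $H^2_{\rm loc}$ function vanish almost everywhere on each of its level sets [9, Lemma 7.7].

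Now let $f_\varepsilon=\chi_{\Lambda+1}-\sum_\lambda\zeta_\lambda T_\varepsilon(\varphi-\lambda)$. It vanishes near $Z$, so its restriction to $\Omega$ is an $H^1$ function with compact support in $\Omega$. Since $\varphi$ is harmonic there,

$$\int_\Omega\nabla f_\varepsilon\cdot\nabla\varphi=0.$$

Let $\varepsilon\to0$. The terms containing $\zeta_\lambda$ tend to zero, by Eq. (11) and the same level-set fact. Since $\nabla\chi_{\Lambda+1}$ is supported in $\Omega$, we are left with

$$0=\int\nabla\chi_{\Lambda+1}\cdot\nabla\varphi=-2\int u\le-2\theta.$$

This contradiction proves the proposition. ∎

### B.2 Proof of Thm. 1

Let $\mu$ be a local minimum, with radius $\delta\le\frac12$. Suppose that $y\in\operatorname{supp}\mu$ and that $\varphi(x)<\varphi(y)$ for some $x\in\mathbb R^d$ with $|x-y|\le\delta$. Split off a fraction $\varepsilon$ of the mass in a small fixed neighborhood of $y$, and translate it by $x-y$. By Eq. (2), the objective changes by $-a\varepsilon+O(\varepsilon^2)$ for some $a>0$. This contradicts local minimality.

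Hence $g_\delta=0$ on the support of $\mu$. At a point of the support with $|y|\ge8$, the derivative of $\varphi$ in direction $-\bar y$ is therefore non-negative. This gives $\bar y\cdot V(y)\le0$, so $\mu$ is balanced. Proposition 1 yields $F(\mu)=0$. ∎

### B.3 Proof of Thm. 2

By Eq. (2), moving $y_i$ to $x$ changes $F_N$ by

$$\frac{\varphi(x)-\varphi(y_i)}N+\frac{|x-y_i|}{N^2}.$$

Stability thus gives $g_\delta(y_i)\le\delta/N$. If $|y_i|\ge8$, take $x=y_i-s\bar y_i$ and let $s\downarrow0$. We get

$$\bar y_i\cdot V(y_i)\le\frac1N-\mu_Y(\{y_i\})\le0.$$

So $\mu_Y$ is balanced, and Proposition 1 gives $F_N\le C_\delta\delta/N$. ∎

## C Proofs from Sec. 4

In Lemma 7 and Appendix C.1, multiplicative constants may depend on $K$, but all exponents are absolute.

Integrating the bound on the mass of balls shows that $U^\nu\le C$ and $|U^\nu(x)-U^\nu(x')|\le C|x-x'|^{1/2}$ on $\mathbb R^3$. It also shows that $A(x)=\int|x-z|\,d\nu(z)$ is $C^2$, with $0\preceq\nabla^2A\preceq U^\nu I$.

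**Lemma 7.** *Under the assumptions of Thm. 3, $P(L)\le CL^3N^{-c_0}$ for all $L\ge1$, where $c_0>0$ is absolute.*

*Proof.* We may assume that $N$ is large. Let $t=N^{-\gamma}$, where $\gamma\in(0,\frac18)$ is a small absolute constant. Fix $i$, and translate coordinates so that $y_i=0$. By Eq. (6),

$$U^{\mu_i}(0)\le U^\nu(0)+1/N.$$

Hence the non-decreasing function

$$\Psi(r)=t+\int\min\Big\{1,\frac r{|z|}\Big\}\frac{d\mu_i(z)}{|z|}$$

takes values in $[t,C]$. For a radius $r$, put

$$I=\int_{|z|\le r/3}\frac{d\mu_i(z)}{|z|},\qquad O=\int_{|z|>r/3}\min\Big\{1,\frac{2r}{|z|}\Big\}\frac{d\mu_i(z)}{|z|}.$$

Call $r$ *good* if $O\le(t+I)/16$.

**Many radii are good.** We have $\Psi(2r)=t+I+O$ and $\Psi(r/6)\le t+I+O/2$. If $r$ is not good, then $\Psi(2r)\ge\frac{34}{33}\Psi(r/6)$.

Consider the radii $r_k=12^kN^{-1/2}$, $k\ge0$, that are at most $N^{-1/4}$. There are $J\ge\log N/(4\log12)$ of them. Since $2r_k=r_{k+1}/6$, at most $\log(C/t)/\log\frac{34}{33}$ of them fail to be good. For small $\gamma$ and large $N$, at least $J/2$ are good.

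**Good spheres stop the Brownian motion.** Let $r=r_k$ be good and let $|x|=r$. For $|z|\le r/3$ we have $|x-z|\ge2|z|$. Therefore

$$-u(x)\le\Big(\frac1{Nr}+\frac1N+C\sqrt r\Big)-\frac I2+\xi(x),\qquad \xi(x)=\int_{|z|>r/3}\Big|\frac1{|x-z|}-\frac1{|z|}\Big|\,d\mu_i(z).$$

The bracket is at most $t/2$ for large $N$. The integrand in $\xi$ is at most $2r/|z|^2$ when $|z|\ge2r$, and its mean over the sphere is always at most $2/|z|$. So the mean of $\xi$ is at most $2O\le(t+I)/8$. By Markov's inequality, $\xi\le(t+I)/2$ on at least three quarters of the sphere. At these points, $u\ge-t$.

From any point of $B_{r/12}$, the Brownian exit distribution on $\partial B_r$ has density at least $2/3$ relative to the uniform distribution. So at each good radius, conditionally on the path up to the previous radius, the exit point satisfies $u\ge-t$ with probability at least $1/2$. It follows that

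$$\Pr\big(\tau>\sigma_{N^{-1/4}}\ \big|\ X_0=y_i\big)\le2^{-J/2}.$$

Average over $i$, and apply Lemma 1 with $\mathbb E\sigma_{N^{-1/4}}=N^{-1/2}/3$. ∎

### C.1 Proof of Thm. 3

**Confining the particles.** The gradient assumption makes $\mu_Y$ balanced. Let $r=\min\{\frac12,F_N/4\}$. Since $\Gamma_r\le2r\le F_N/2$, Lemma 3 gives $M(L_*)\ge cr^{3/2}\kappa$. As $M(L_*)\le C$, we deduce that $\kappa\le C$. Consequently,

$$M(L_*)\ge\theta\kappa\qquad\text{with}\quad\theta=c\kappa^3\le\tfrac12.$$

Let $\Lambda=\theta^{-b}$. If $P(\Lambda)>\theta^b\kappa$, then Lemma 7 gives $\theta^{4b}\kappa\le CN^{-c_0}$, which proves the theorem. Otherwise, Lemma 4 shows that all particles lie in $B_\Lambda$.

**The outermost particle.** We may assume $N\ge2$. Let $y=y_i$ be a particle of largest norm, and put $s=|y|>0$. For $h\in(0,1]$, let $x=y+h\bar y$. The function $\varphi_i$ is the sum of $A$ and a concave function. Therefore

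$$\varphi(x)-\varphi(y)=\varphi_i(x)-\varphi_i(y)-\frac hN\le\frac h{2N}+Ch^2-\frac hN\le Ch^2. \tag{12}$$

By Eq. (4), the left side equals $\frac1{2\pi}\int uk$, where

$$k(z)=\frac1{|z-y|}-\frac1{|z-x|}=\int_0^h\frac{\bar y\cdot(y+a\bar y-z)}{|y+a\bar y-z|^3}\,da.$$

On $B_s$ we have $k(z)\ge h(s-|z|)/(3\Lambda)^3$. Let $L\ge4\Lambda$, and suppose for now that $3P(L)\le\theta\kappa/4$. We bound $\int uk$ on three regions.

1. *Outside $B_L$.* Here $|k(z)|\le Ch/|z|^2$. Since $\|u\|_2\le C$, we get $\int|uk|\le ChL^{-1/2}$.

2. *On $S=\{z\in B_L:|z|>s\text{ or }u(z)<0\}$.* Since $m(s)=0$, Eq. (8) gives $\int_S|u|\le3P(L)$. Use Cauchy–Schwarz within distance $a$ of each pole of $k$, and the $L^1$ bound elsewhere. This gives $\int_S|uk|\le C(\sqrt a+P(L)/a)$ for every $a>0$. Optimizing over $a$ yields $CP(L)^{1/3}$.

3. *On $B_s\cap\{u\ge0\}$.* Here $uk\ge0$, and the integral of $u$ is at least $M(L_*)-3P(L)\ge3\theta\kappa/4$. Since $u\le U^\nu\le C$, the outer shell of $B_s$ of thickness $c\theta\kappa/\Lambda^2$ carries at most $\theta\kappa/4$ of it. Hence $\int uk\ge h\beta$ on this region, where $\beta=c(\theta\kappa)^2\Lambda^{-5}$.

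Combining these bounds with Eq. (12),

$$h\beta\le C\big(h^2+hL^{-1/2}+P(L)^{1/3}\big).$$

Choose $h=c'\beta$ and $L=C'\beta^{-2}\ge4\Lambda$, with $c'$ small and $C'$ large. Then $P(L)\ge c\beta^6$. If instead $3P(L)>\theta\kappa/4$ for this $L$, the same inequality holds, because $\beta\le C\theta\kappa\le C$.

Lemma 7 now gives $\beta^{12}\le CN^{-c_0}$. Since $\beta=c\kappa^{8+15b}$ and $F_N=\kappa^2$, the theorem follows. ∎

### C.2 Proof of Thm. 4

**Well-posedness.** This part uses only that $A$ is $C^2$ with bounded Hessian. The field $x\mapsto(x-z)/|x-z|$ is monotone, being the gradient of a convex function. So third particles never pull $y_i$ and $y_j$ together, and

$$\frac d{dt}|y_i-y_j|\ge\frac2N-\|\nabla^2A\|_\infty|y_i-y_j|.$$

Distinct particles therefore remain uniformly separated. Next, recall the projection formula [22],

$$F(\mu)=c_d\int_{\mathbb S^{d-1}}\int_{\mathbb R}\rho(\{z:v\cdot z>a\})^2\,da\,dv.$$

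It shows that $F_N\to\infty$ as $\max_i|y_i|\to\infty$. Since $F_N$ decreases along the flow, each trajectory stays in a compact subset of the open set $\mathcal Y$ of configurations with distinct particles. The flow thus exists for all $t\ge0$. Each time-$t$ map is an injective $C^1$ map from $\mathcal Y$ to itself, with invertible derivative.

**Avoiding saddles.** We use the following result from [17]. For a $C^1$ self-map with everywhere invertible derivative, the points whose iterates converge to an unstable fixed point form a null set. Here unstable means that the derivative has an eigenvalue of modulus greater than one.

At a stationary point, the time-one map has derivative $\exp(-N\nabla^2F_N)$. So for almost every initialization, a limit of the flow has positive semidefinite Hessian, and Thm. 3 applies to it.

**Convergence.** If the density of $\nu$ is semialgebraic, then $A(x)$ is the volume of a fiber of a semialgebraic family. Such volume functions are definable in the structure $\mathbb R_{\mathrm{an,exp}}$ [6], which is o-minimal [20]. Hence $F_N$ is definable as well. A relatively compact gradient trajectory of a $C^1$ function definable in an o-minimal structure has finite length [14]. So every trajectory converges. ∎

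### C.3 Proof of Thm. 5

Let $\epsilon_N=2dN^{-1+1/d}$. For distinct particles, define

$$D(Y)=\frac1N\sum_i\big(\Delta\varphi_i(y_i)-y_i\cdot\nabla\varphi_i(y_i)\big),$$

where the Laplacian is now taken in $\mathbb R^d$. We claim that

$$D(Y)\le\epsilon_N-F_N(Y). \tag{13}$$

Put $k(x,z)=\big(d-1-x\cdot(x-z)\big)/|x-z|$ for $x\ne z$, and $k(x,x)=0$. Then $D=-\iint k\,d\mu_Y(x)\,d\rho(z)$. Gaussian integration by parts gives $\int k(x,z)\,d\nu(x)=0$ for every $z$. We may therefore replace $\mu_Y$ by $\rho$. Symmetrizing in $x$ and $z$, we obtain

$$D=-F_N-(d-1)\iint_{x\ne z}\frac{d\rho(x)\,d\rho(z)}{|x-z|}.$$

The last integral equals $\frac2{\sqrt\pi}\int_0^\infty Q_s\,ds$, where $Q_s=\iint_{x\ne z}e^{-s^2|x-z|^2}d\rho\,d\rho$. The Gaussian kernel is positive definite and the omitted diagonal contributes $1/N$, so $Q_s\ge-1/N$. Keeping only the cross term gives

$$Q_s\ge-2(1+2s^2)^{-d/2}\ge-s^{-d}.$$

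Use the first bound for $s\le N^{1/d}$ and the second beyond that point. Then $(d-1)\int_0^\infty Q_s\,ds\ge-dN^{-1+1/d}$, which proves Eq. (13).

At a stationary point with positive semidefinite Hessian we have $D\ge0$. This proves the first statement.

For the second, we may assume $\mathrm{KL}(\mu_0\|\nu)<\infty$. The particles are then almost surely distinct, and the flow is well posed as in Appendix C.2. Let $p_t$ be the density of $Y(t)$ with respect to $\nu^{\otimes N}$. By Liouville's formula,

$$\frac d{dt}\log p_t(Y(t))=N\,D(Y(t)).$$

Since $F_N$ is non-increasing along the flow, Eq. (13) yields

$$Nt\big(F_N(Y(t))-\epsilon_N\big)\le\log p_0(Y(0))-\log p_t(Y(t)).$$

Take expectations. We have $\mathbb E\log p_0(Y(0))=N\,\mathrm{KL}(\mu_0\|\nu)$, while $\mathbb E\log p_t(Y(t))$ is a relative entropy and hence non-negative. Dividing by $Nt$ completes the proof. ∎
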